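# Robust Sparse Regression with Gaussian Covariates, Vector Responses and Arbitrary Independent Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sparse linear regression with $m$ responses when an adversary replaces a small fraction $\varepsilon$ of the response vectors. The $d$ covariates are Gaussian with an unknown, well-conditioned covariance, and at most $s$ of them are active. The noise is independent of the covariates and otherwise arbitrary: it needs no moments, symmetry or structure across coordinates.

For every even $k$ with $4\le k\le\log(1/\varepsilon)$, we give a polynomial-time estimator that knows neither $\varepsilon$ nor the noise scale. In units of a median noise scale, its operator-norm error is $O(\sqrt k\,\varepsilon^{1-1/k}\sqrt{\log(1/\varepsilon)})$ plus a sampling term $\tilde O(\sqrt{(sm^2+(14m)^{2k+1})/n})$, provided the latter is small. Thus the outlier term is nearly linear and free of $m$, and the sample size is linear in $s$. We obtain the same outlier term in Frobenius norm from a sample size quadratic in $s$.

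In the statistical query model we prove that both costs are needed. With $d=s^3$ and a sample size subquadratic in $s$, the Frobenius error is at least of order $\varepsilon\sqrt m$, even for Gaussian noise. The power of $m$ in the sample size must grow linearly with $k$.

## 1 Introduction

Corrupted responses have a mild effect on sparse regression with one response. Suppose that an adversary alters a fraction $\varepsilon$ of them, that the covariates are sub-Gaussian, and that the standard deviation of the noise is comparable to its first absolute moment $\varsigma$. Sasai and Fujisawa [24] estimate an $s$-sparse coefficient vector in polynomial time with error of order

$$
\varsigma\left(\sqrt{\frac{s\log(ed/s)+\log(1/\delta)}{n}}+\varepsilon\sqrt{\log\frac1\varepsilon}\right),\tag{1.1}
$$

without knowing $\varsigma$ or $\varepsilon$. This rate does not depend on the tails of the noise. By contrast, the best outlier term for the intercept under finite variance is $\sqrt\varepsilon$ [21, 24].

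We ask whether the coefficients remain insensitive to the noise law when the response is a vector. Consider

$$
y_i=B^{*\top}x_i+\mu^*+\sqrt n\,\theta_i+\xi_i\in\mathbb R^m,\qquad i=1,\dots,2n.\tag{1.2}
$$

Here $B^*\in\mathbb R^{d\times m}$ has at most $s$ nonzero rows, and at most $o=\varepsilon n$ of the adversarial vectors $\theta_i$ are nonzero.

Applying (1.1) to each response loses a factor $\sqrt m$. Filtering avoids that factor, but under a covariance bound its usual guarantee is $\sqrt\varepsilon$ [8]. The standard ways of improving on $\sqrt\varepsilon$ assume higher moments or a special form of the noise [9, 16, 19, 22].

We show that no such assumption is needed when the covariates are Gaussian and well conditioned and the noise is independent of them. For small $\varepsilon$ and even $4\le k\le\log(1/\varepsilon)$, we attain in polynomial time the outlier term

$$
\varsigma^*\sqrt k\;\varepsilon^{1-1/k}\sqrt{\log(1/\varepsilon)},\tag{1.3}
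$$

where $\varsigma^*$ is a median scale that is finite for every noise law. The sample size required depends on the norm.

- In **operator norm**, which controls all linear combinations of the responses at once, the sample size is linear in $s$ (Theorem 3.1).
- In **Frobenius norm**, which controls the total prediction error, a sample size quadratic in $s$ suffices (Theorem 3.2).
- For statistical query algorithms, the quadratic dependence is **necessary** up to logarithms. Below it, treating the responses one at a time is nearly optimal in Frobenius norm (Theorem 3.3).
- Both sample sizes contain an additive term $(14m)^{O(k)}$. For statistical query algorithms the exponent must be linear in $k$ (Theorem 3.4).

Section 2 discusses earlier work and the idea of the method. Section 3 states the estimator and the main theorems. Section 4 describes the subroutines, and Section 5 constructs the hard instances. Proofs are in the appendix.

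## 2 Related Work and Our Approach

For one response, penalized Huber-type estimators tolerate corrupted responses with a sample size linear in $s$ [5, 21, 24]. Diakonikolas et al. [7] study optimal rates and computational barriers for a model with one contaminated response and clean covariates.

If the covariates are corrupted too, efficient methods use about $s^2\log d$ observations [2, 20], and there is evidence that this is necessary [3, 12]. A similar barrier appears in mixtures of sparse regressions [1]. Theorem 3.3 shows that it also arises with clean covariates and an arbitrarily small fraction of outliers, once there are many responses.

For vector responses with Gaussian noise, Gao [14] attains Frobenius error of order $\varepsilon+\sqrt{s(m+\log(ed/s))/n}$ under Huber contamination. The estimator maximizes a regression depth and is not known to be efficiently computable.

Sum-of-squares mean estimators have error of order $\varepsilon^{1-1/k}$ when the $k$-th moments are certifiably bounded [16, 19], as they are for every sub-Gaussian law [9]. The closest work to our treatment of the noise is that of Novikov, Steurer and Tiegel [22]. They estimate the center of semi-product and elliptical laws without moments, by certifying the moments of an explicit transformation of the noise. See [23] for minimax rates under symmetry. None of these results covers (1.2) with an arbitrary noise law. We learn the transformation from the corrupted data.

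We now describe the approach. Following [24], we remove the intercept by differencing, and then alternate between updating the coefficients and calibrating to the noise. What we calibrate is a map $\psi:\mathbb R^m\to\mathbb R^m$ as well as a scale.

Let $B$ be the current estimate, let $\sigma$ be a trial scale, and put $\Delta=(B^*-B)/\sigma$. Draw independent $g_i\sim N(0,I_m)$ and form

$$
z_i=(y_i-B^\top x_i)/\sigma+g_i .
$$

For a clean observation, $z_i=\xi_i/\sigma+\Delta^\top x_i+g_i$. If $x_i\sim N(0,\Sigma)$ and $\Delta$ is fixed, then

$$
x_i=\Sigma\Delta\,g_i+\tilde x_i,\qquad \tilde x_i\ \text{is Gaussian and independent of }(\xi_i,\ \Delta^\top x_i+g_i).\tag{2.1}
$$

Indeed, the covariance between $\tilde x_i=x_i-\Sigma\Delta g_i$ and $\Delta^\top x_i+g_i$ is $\Sigma\Delta-\Sigma\Delta=0$. So (2.1) is a regression of $x_i$ on $g_i$ in which every function of $z_i$ is a valid instrument. This suggests the following procedure.

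1. Find instruments $u_i=\psi(z_i)$ that have bounded $k$-th moments and are correlated with $g_i$ in every direction.
2. Estimate $\Sigma\Delta$ by $(\sum_i x_iu_i^\top)(\sum_i g_iu_i^\top)^{-1}$, update $B$, and keep its largest rows.
3. Repeat, and then halve $\sigma$. Stop when the instruments are no longer correlated with $g_i$.

Three points explain why this works.

- **Existence of instruments.** A moment test defines a convex set of large Gaussian measure. Projecting onto it passes the test on every input, including outliers. A projection is monotone and nonexpansive, so it preserves correlation with $g_i$. An average of such projections passes all tests at once.
- **Operator norm.** Only products $\langle a,\tilde x_i\rangle\langle v,u_i\rangle$ matter. Each factor is controlled separately, so no search over sparse directions $a$ is needed.
- **Frobenius norm.** Outliers can align $u_i$ with $x_i$ in $m$ directions simultaneously. Detecting this requires second-order statistics of the covariates, which is the source of $s^2$.

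**Remark 2.1 (borrowed ideas).** Identity (2.1) combines the Stein identity behind Brillinger's estimator [4] with Gaussian randomization as in [25]. Adding Gaussian noise before applying a score appears in [15]. Regret minimization is used for robust estimation in [17], and Gaussian rounding of quantile bounds in [6]. Hard thresholding at an enlarged sparsity level is from [18]. The semidefinite reweighting follows [2], and its analysis uses a device from [11]. The lower bounds use the framework of [12, 13], and Theorem 3.4 adapts a moment-matching idea from [10].

## 3 Method and Result

### 3.1 Method

**Assumption 3.1.** The $x_i$ are i.i.d. $N(0,\Sigma)$, where $\Sigma$ is unknown and $\kappa I\preceq\Sigma\preceq I$ for some $\kappa>0$. The matrix $B^*$ has at most $s$ nonzero rows, where $s\ge1$.

**Assumption 3.2.** The $\xi_i$ are i.i.d. and independent of the covariates. At most $o$ of the $\theta_i$ are nonzero, where $o\ge1$ is an integer. The $\theta_i$ may depend on all other variables, including those drawn by the algorithm.

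**Definition 3.1.** The noise scale $\varsigma^*$ is the smallest $t\ge0$ such that

$$
\mathbb P\big(|\langle v,\xi_1-\xi_2\rangle|\le\sqrt2\,t\big)\ge\tfrac12\quad\text{for all unit }v\in\mathbb R^m .
$$

This number is always finite. By Markov's inequality it is at most $2\sqrt2\sup_{\|v\|_2=1}\mathbb E|\langle v,\xi_1\rangle|$.

Throughout, $C$ and $c$ are positive constants that depend only on $\kappa$ and may change between occurrences. The algorithm uses two such constants, $r_0\le1/96$ and $C_w$, which are fixed in Appendix B.2. Fix an even $k\ge4$, an integer $N\ge1$ and $\delta\in(0,1)$. Put

$$
\varepsilon=o/n,\qquad \lambda=\log(2dnN/\delta),\qquad s'=s+\lceil4sm/\kappa^2\rceil,
$$

$$
D_{\rm op}=\{sm^2+(14m)^{2k+1}\}\lambda,\qquad D_{\rm F}=\{s^2m^7+(14m)^{2k+4}\}\lambda^2 .
$$

For $\eta\in(0,1/8]$, put

$$
\tau(\eta)=\min\{\sqrt m,\sqrt k\,\eta^{-1/k}\},\qquad \omega(\eta)=\eta\,\tau(\eta)\sqrt{\log(1/\eta)},\qquad \phi(\eta)=\omega(\eta)^2/\eta .
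$$

On this interval $\phi$ is increasing, while $\phi(\eta)/\eta$ is decreasing and at least $1$. Let $H_{s'}$ keep the $s'$ rows of largest Euclidean norm and set the other rows to zero.

**Algorithm 1: COEFFICIENT-ESTIMATION**

*Input:* the data, a norm $\star\in\{{\rm op},{\rm F}\}$, the numbers $k,s,\kappa,\delta,N$, and an initial bound $\mathrm C_{\rm ini}>0$.

1. For $i\le n$, replace $(x_i,y_i)$ by $(x_i-x_{n+i},\,y_i-y_{n+i})/\sqrt2$.
2. Draw $g_1,\dots,g_n$ i.i.d. $N(0,I_m)$. Set $B=\hat B=0$.
3. For $l=0,\dots,N$: set $\sigma=2^{-l}\mathrm C_{\rm ini}/r_0$, repeat (a)–(d) $\lceil4\kappa^{-1}\log n\rceil$ times, and then set $\hat B=B$.
   - (a) Compute $z_i=(y_i-B^\top x_i)/\sigma+g_i$. Obtain $(u_i)$ from INSTRUMENT-CALIBRATION.
   - (b) Let $J=\frac1n\sum_ig_iu_i^\top$. If its smallest singular value is below $1/50$, stop and return $\hat B$.
   - (c) If $\star={\rm op}$, set all $w_i=1$. If $\star={\rm F}$, obtain $(w_i)$ from REWEIGHTING.
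   - (d) Let $G=\frac1n\sum_iw_ix_iu_i^\top$. Replace $B$ by $H_{s'}(B+\sigma GJ^{-1})$, with entries rounded to the nearest multiple of $\sigma/n$.
4. Return $\hat B$.

As usual, we treat convex programs of polynomial size over bounded sets as solved exactly in polynomial time.

### 3.2 Result

**Theorem 3.1 (operator norm).** Suppose that Assumptions 3.1 and 3.2 hold, that $k$ is even with $4\le k\le\log(1/\varepsilon)$, and that $\mathrm C_{\rm ini}\ge\max\{\varsigma^*,\|B^*\|_{\rm F}\}$. Put $\varsigma=\max\{\varsigma^*,2^{-N}\mathrm C_{\rm ini}\}$. If $\varepsilon+D_{\rm op}/n\le c$, then with probability at least $1-\delta$, Algorithm 1 with $\star={\rm op}$ returns $\hat B$ such that

$$
\|\hat B-B^*\|_{\rm op}\le C\varsigma\left(\sqrt{\frac{D_{\rm op}}n}+\min\big\{\sqrt m,\ \sqrt k\,\varepsilon^{-1/k}\big\}\,\varepsilon\sqrt{\log\frac1\varepsilon}\right).
$$

The running time is polynomial in $n,d,N,1/\kappa$, with an exponent that does not depend on $k$.

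**Theorem 3.2 (Frobenius norm).** Under the assumptions of Theorem 3.1, suppose that $\varepsilon+D_{\rm F}/n\le c$. With probability at least $1-\delta$, Algorithm 1 with $\star={\rm F}$ returns $\hat B$ such that

$$
\|\hat B-B^*\|_{\rm F}\le C\varsigma\left(\sqrt{D_{\rm F}/n}+\omega(\varepsilon)\right).
$$

The running time is polynomial in the same sense.

**Remark 3.1.** The algorithm is given neither $o$ nor $\varsigma^*$. If $N\ge\log_2(\mathrm C_{\rm ini}/\varsigma^*)$, then $\varsigma=\varsigma^*$, and $N$ enters the error only through $\log N$. Taking $k$ of order $\log(1/\varepsilon)$ gives the outlier term $\varepsilon\log(1/\varepsilon)$, with a sample size quasi-polynomial in $m$ and $1/\varepsilon$.

**Remark 3.2 (limitations).** For $m=1$, the outlier term is that of (1.1). However, Theorem 3.1 does not contain the result of [24], which allows sub-Gaussian designs, adapts to $s$ and has a sharper logarithm. Our proof needs Gaussian covariates for (2.1). We do not claim that the powers of $m$ in $D_{\rm op}$ and $D_{\rm F}$ are optimal.

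We turn to the lower bounds. An *$\varepsilon$-corrupted instance* is the law of a pair $(x,y)$ obtained from the clean model by changing $y$ on an event of probability at most $\varepsilon$. A *statistical query (SQ) algorithm* submits functions $f(x,y)\in[0,1]$ adaptively. The oracle $\mathrm{VSTAT}(n)$ may answer with any number within $\max\{1/n,\sqrt{p(1-p)/n}\}$ of $p=\mathbb Ef$. This models access to $n$ observations [13]. An algorithm *attains* an error if it does so with probability at least $2/3$ for every valid oracle.

**Theorem 3.3 (quadratic barrier).** Let $\varepsilon\in(0,1/2]$, and let $m\ge1$ and $t\ge4$ be integers. Let $s\ge2mt$ be a multiple of $m$, and take $d=s^3$ and $\Sigma=I$. Suppose that an SQ algorithm attains

$$
\|\hat B-B^*\|_{\rm F}\le\varepsilon\sqrt m/4
$$

on all $\varepsilon$-corrupted instances with Gaussian noise and $\varsigma^*\le1$. If it uses $\mathrm{VSTAT}(n)$ with $n\le s^2/(mt)^2$, then it makes at least $s^{t/2-2}(3/4)^m/48$ queries.

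**Remark 3.3.** Fix $m$ and $\varepsilon$, let $s\to\infty$, and take $t=\lceil\log s\rceil$. The number of queries is then superpolynomial in $d$. Applying Theorem 3.1 to each response gives the outlier term $\varepsilon\sqrt{m\log(1/\varepsilon)}$ from a sample size nearly linear in $s$. So the error in Theorem 3.3 is tight up to $\sqrt{\log(1/\varepsilon)}$. Theorem 3.2 shows that the exponent of $s$ is tight. By [14], the barrier is not information-theoretic.

**Theorem 3.4 (dependence on $k$).** For every integer $k\ge2$ there is $c_k>0$ with the following property. Let $\varepsilon\le c_k$, $m\ge m_0(k,\varepsilon)$, $d=s=1$ and $\Sigma=1$. Suppose that an SQ algorithm attains

$$
\|\hat B-B^*\|_{\rm op}\le c_k\,\varepsilon^{1-1/k}\big/\sqrt{\log(1/\varepsilon)}
$$

on all $\varepsilon$-corrupted instances with $\varsigma^*\le2$. If it uses $\mathrm{VSTAT}(n)$ with $n\le m^{k/4}$, then it makes at least $\exp(m^{1/3})$ queries.

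Apply this with $k-1$ in place of $k$. For fixed $k$, small $\varepsilon$ and large $m$, an efficient SQ algorithm then needs $n>m^{(k-1)/4}$ to reach (1.3).

## 4 Estimation of the Sparse Coefficients

From now on, $(x_i,y_i,\xi_i)_{i\le n}$ denote the differenced variables. They satisfy (1.2) with $\mu^*=0$, the same $\Sigma$, and an outlier set $\mathcal O$ of size at most $o$. Moreover,

$$
\mathbb P\big(|\langle v,\xi_i\rangle|\le\varsigma\|v\|_2\big)\ge\tfrac12\quad\text{for all }v.\tag{4.1}
$$

Call $(\sigma,B)$ *admissible* if all of the following hold:

- $\sigma$ is one of the $N+1$ scales;
- $B$ has at most $s'$ nonzero rows and has entries in $(\sigma/n)\mathbb Z$;
- $\Delta=(B^*-B)/\sigma$ satisfies $\|\Delta\|_\star\le r_0$.

The theorems of this section hold for all admissible pairs simultaneously, so the sample can be reused. They assume the hypotheses of Theorem 3.1 or 3.2, according to $\star$.

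### 4.1 INSTRUMENT-CALIBRATION

For $W\succeq0$, write $\langle u,u'\rangle_W=u^\top Wu'$ and $\|u\|_W^2=\langle u,u\rangle_W$. Let $\mathcal W$ be the set of positive semidefinite $m\times m$ matrices of trace one. For $j\in\{4,k\}$, let $\mathcal M_j$ be the set of fully symmetric $j$-tensors whose $m^{j/2}\times m^{j/2}$ flattening is positive semidefinite with trace one. These sets are convex and compact, and they lie in the Frobenius unit ball. For unit $v$, they contain $vv^\top$ and $v^{\otimes j}$, respectively.

For $M\in\mathcal M_j$, the function $u\mapsto\langle M,u^{\otimes j}\rangle$ is even and nonnegative. It is also convex, because its second derivative in a direction $a$ is

$$
j(j-1)\big\langle M,(u^{\otimes(j/2-1)}\otimes a)^{\otimes2}\big\rangle\ge0 .
$$

Hence, for $\Theta=(W,(M_j)_{j\in\{4,k\}})$, the set

$$
K_\Theta=\Big\{u:\ \|u\|_W\le12,\ \ \|u\|_2\le12\sqrt m,\ \ \langle M_j,u^{\otimes j}\rangle\le(12\sqrt j)^j\ \text{ for }j\in\{4,k\}\Big\}
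$$

is compact, convex and symmetric. Let $\Pi_\Theta(z)$ minimize $\|z-u\|_W$ over $u\in K_\Theta$, with ties broken by a fixed measurable rule.

**Algorithm 2: INSTRUMENT-CALIBRATION**

*Input:* $(z_i,g_i)_{i\le n}$. Put $\Gamma=(13\sqrt m)^k$ and $T=10^6\Gamma^2$, and start from a fixed $\Theta_1$.

1. For $t=1,\dots,T$:
   - (a) Set $u_{it}=\Pi_{\Theta_t}(z_i)$.
   - (b) Assign the gain $-\frac1n\sum_ig_iu_{it}^\top$ to $W$, and the gain $\frac1n\sum_iu_{it}^{\otimes j}$ to $M_j$. Round all entries of the gains to the nearest multiple of $1/(1000m^k)$.
   - (c) Add $2/(\Gamma\sqrt T)$ times its rounded gain to each component of $\Theta_t$. Project each component back onto its set in Frobenius norm, and call the result $\Theta_{t+1}$.
2. Return $u_i=\psi(z_i)$, where $\psi=\frac1T\sum_t\Pi_{\Theta_t}$.

Let $\Psi$ be the set of maps $\psi$ generated by all sequences of rounded gains of Frobenius norm at most $\Gamma$. This set is deterministic. The logarithm of the number of such sequences is at most

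$$
3Tm^k\log(2001m^k\Gamma)\le C(14m)^{2k+1}.\tag{4.2}
$$

**Theorem 4.1.** With probability at least $1-\delta/2$, the following holds for every admissible pair. The output satisfies $\psi\in\Psi$, $\max_i\|u_i\|_2\le13\sqrt m$, and

$$
\frac1n\sum_i\|u_i\|_W^j\le(13\sqrt j)^j\qquad\text{for all }W\in\mathcal W,\ j\in\{4,k\}.\tag{4.3}
$$

If in addition $\sigma\ge96\varsigma$, then $v^\top Jv\ge1/50$ for all unit $v$.

The sum in (4.3) includes the outliers.

### 4.2 REWEIGHTING

Put $p=2s'm$, $\zeta=\sqrt{D_{\rm F}/n}$ and $\hat\Sigma=\frac1n\sum_ix_ix_i^\top$. Let $\mathcal Q$ be the set of positive semidefinite $dm\times dm$ matrices with trace one and entrywise $\ell_1$ norm at most $p$. Define the convex function

$$
\Phi(w)=\max_{Q\in\mathcal Q}\ \frac1n\sum_iw_i\big\langle Q,(x_ix_i^\top-\hat\Sigma)\otimes u_iu_i^\top\big\rangle .
$$

**Algorithm 3: REWEIGHTING**

Find the smallest integer $j\in[1,n/8]$ for which some $w\in[0,1]^n$ satisfies

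$$
\sum_i(1-w_i)\le j,\qquad \Phi(w)\le C_w\{\phi(j/n)+\zeta\}.
$$

Return such a $w$. If there is no such $j$, return all $w_i=1$.

For a matrix $Z$, let $Z_S$ keep the rows in $S$, and put $\|Z\|_{\star,2s'}=\max_{|S|\le2s'}\|Z_S\|_\star$. Let $R_\star=\sqrt{D_\star/n}+\omega(\varepsilon)$.

**Theorem 4.2.** With probability at least $1-\delta$, the conclusions of Theorem 4.1 hold, and every admissible pair satisfies

$$
\|G-\Sigma\Delta J\|_{\star,2s'}\le\frac\kappa{400}\|\Delta\|_\star+CR_\star .
$$

## 5 Hard Instances

In both constructions, the reference law $P_0$ makes $x$ and $y$ independent standard Gaussian vectors.

### 5.1 Instances for Theorem 3.3

Divide the $d=s^3$ coordinates into $s$ cells of size $s^2$, and divide the cells into $m$ equal groups. A *selection* picks one coordinate from each cell. It defines $U\in\mathbb R^{d\times m}$, whose $j$-th column is the normalized indicator of the selected coordinates in group $j$.

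Let $\rho=\varepsilon/(2(1-\varepsilon))$. Let $\varrho$ equal $\rho$ with probability $1-\varepsilon$ and $-1/2$ otherwise. Then $\mathbb E\varrho=0$ and $|\varrho|\le1/2$. Define $P_U$ by

$$
y=\varrho\,U^\top x+\sqrt{1-\varrho^2}\,g,
$$

where $x$, $\varrho$ and $g\sim N(0,I_m)$ are independent. This is an $\varepsilon$-corrupted instance with $B^*=\rho U$, Gaussian noise and $\varsigma^*\le1$. It satisfies $\mathbb E[x\mid y]=0$, so the outliers cancel the first-order signal in all $m$ responses at once.

### 5.2 Instances for Theorem 3.4

**Lemma 5.1.** For each $k\ge2$ there is $a_k>0$ such that the following holds for $\varepsilon\le a_k$. There are a finite set $A\subset\mathbb R$ and a law $S$ on $A$ with second moment at most $2$. For each $|\mu|\le a_k\varepsilon^{1-1/k}$, there is a law $O_\mu$ on $A$, continuous in $\mu$, such that

$$
\nu_\mu=(1-\varepsilon/2)\,S(\cdot-\mu)+(\varepsilon/2)\,O_\mu
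$$

has the same first $k$ moments as $N(0,1)$.

Put $x_0=\sqrt{2\log(4/\varepsilon)}$ and $b=a_k\varepsilon^{1-1/k}/x_0$. Given $x\sim N(0,1)$, draw $Y\sim\nu_{bx}$ if $|x|\le x_0$, and $Y\sim\nu_0$ otherwise. For a unit vector $v$, define $P_v$ by

$$
y=v\,(Y+\langle v,g\rangle)/\sqrt2+(I-vv^\top)g,
$$

where $g\sim N(0,I_m)$ is independent of $(x,Y)$. Since $\mathbb P(|x|>x_0)\le\varepsilon/2$, this is an $\varepsilon$-corrupted instance with $B^*=bv^\top/\sqrt2$. Its noise has covariance at most $2I$, so $\varsigma^*\le2$.

# Appendix

We use Gaussian concentration, the inequalities of Hoeffding, Bernstein, Hanson–Wright and Chevet, and Sauer's lemma in their standard forms [26].

## A Key Tools

For an admissible pair and $\psi\in\Psi$, define

$$
z_i^\circ=\xi_i/\sigma+\Delta^\top x_i+g_i,\qquad u_i^\circ=\psi(z_i^\circ),\qquad \tilde x_i=x_i-\Sigma\Delta g_i .
$$

Then $z_i=z_i^\circ$ for $i\notin\mathcal O$. For a fixed pair and a fixed $\psi$, (2.1) shows that, conditionally on $(u_i^\circ)$, the $\tilde x_i$ are i.i.d. $N(0,\tilde\Sigma)$. Here

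$$
\tilde\Sigma=\Sigma+\Sigma\Delta\Delta^\top\Sigma\preceq2I .
$$

There are at most $(N+1)(d+1)^{s'}(2n+1)^{s'm}$ admissible pairs. Together with (4.2), this gives

$$
\log\big(\#\{\text{admissible pairs}\}\cdot\#\{\text{gain sequences}\}\cdot T/\delta\big)\le CD_{\rm op}.\tag{A.1}
$$

Let $\mathcal V$ be the set of $d\times m$ matrices with unit Frobenius norm and at most $2s'$ nonzero rows. We vectorize matrices so that $xu^\top$ becomes $x\otimes u$. Then $\mathrm{vec}(V)\mathrm{vec}(V)^\top\in\mathcal Q$ for $V\in\mathcal V$.

Every $Q\in\mathcal Q$ is a convex combination $\sum_l\pi_l\,\mathrm{vec}(V_l)\mathrm{vec}(V_l)^\top$ with $\|V_l\|_{\rm F}=1$. Its partial trace $W_Q=\sum_l\pi_lV_l^\top V_l$ lies in $\mathcal W$, and

$$
|\langle Q,S\otimes uu^\top\rangle|\le\|S\|_{\rm op}\|u\|_{W_Q}^2\quad\text{for symmetric }S.\tag{A.2}
$$

**Proposition A.1.** Fix $\Theta$ and an admissible pair with $\sigma\ge96\varsigma$. Then $\mathbb E\langle\Pi_\Theta(z_1^\circ),g_1\rangle_W\ge3/64$.

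In the next statement, $\mathcal I$ is the family of sets $\{i:\|u_i^\circ\|_W\le t\}$ with $W\in\mathcal W$ and $t\ge0$. We write $h(I)=|I|\log(en/|I|)$, with $h(\emptyset)=0$.

**Proposition A.2.** With probability at least $1-\delta/2$, the following hold for every admissible pair and every $\psi\in\Psi$.

**(a)** For all $I\in\mathcal I$ and $V\in\mathcal V$,

$$
\Big|\sum_{i\in I}\tilde x_i^\top Vu_i^\circ\Big|\le C\Big(D_{\rm op}\sum_{i\in I}\|Vu_i^\circ\|_2^2\Big)^{1/2}.
$$

**(b)** For all $I\subset[n]$ and all $2s'$-sparse unit vectors $a$,

$$
\sum_{i\in I}\langle a,\tilde x_i\rangle^2\le C\{h(I)+D_{\rm op}\}.
$$

If $\star={\rm F}$, the following also hold on the same event.

**(c)** For all $I\in\mathcal I$ and $Q\in\mathcal Q$,

$$
\Big|\sum_{i\in I}\big\langle Q,(\tilde x_i\tilde x_i^\top-\tilde\Sigma)\otimes u_i^\circ u_i^{\circ\top}\big\rangle\Big|\le Cn\zeta/\sqrt m .
$$

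**(d)** For all $I\subset[n]$, $Q\in\mathcal Q$ and $t\ge1$ with $\max_{i\in I}\|u_i^\circ\|_{W_Q}\le t$,

$$
\sum_{i\in I}\|\tilde x_i\otimes u_i^\circ\|_Q^2\le C\{t^2h(I)+n\zeta/\sqrt m\}.
$$

**(e)** All entries of $\hat\Sigma-\Sigma$ are at most $C\sqrt{\lambda/n}$ in absolute value, and $\frac1n\sum_i\langle v,g_i\rangle^4\le C$ for all unit $v$.

The last tool is the usual pairwise-correlation bound [13].

**Proposition A.3.** Let $P_1,\dots,P_K$, with $K\ge3$, have densities $L_a$ with respect to $P_0$. Suppose that $\mathbb E_0L_a^2-1\le\chi$ for all $a$, and that $\mathbb E_0L_aL_b-1\le\gamma$ for $a\ne b$. Suppose also that their parameters are pairwise more than $2r$ apart. Any SQ algorithm that attains error $r$ on all of them, using $\mathrm{VSTAT}(n)$ with $n\le1/(4\gamma)$, makes at least $K\gamma/(6\chi)$ queries.

## B Proofs of the Theorems

### B.1 Proof of Theorem 4.1

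With probability at least $1-\delta/4$, we have $\frac1n\sum_ig_ig_i^\top\preceq4I$. We work on this event. The gain of $W$ then has norm at most $24m$, and the gain of $M_j$ has norm at most $(12\sqrt m)^j$. Rounding changes a gain by at most $10^{-3}$ in norm. So all rounded gains have norm at most $\Gamma$, and $\psi\in\Psi$. The bound on $\|u_i\|_2$ follows from the definition of $K_\Theta$.

Consider one component of $\Theta_t$. Call it $X_t$, and let $\tilde A_t$ be its rounded gain. Put $\alpha=2/(\Gamma\sqrt T)$. For every $X$ in the same set,

$$
\|X_{t+1}-X\|_{\rm F}^2\le\|X_t-X\|_{\rm F}^2-2\alpha\langle X-X_t,\tilde A_t\rangle+\alpha^2\Gamma^2 .
$$

Summing over $t$ gives the regret bound $\frac1T\sum_t\langle X-X_t,\tilde A_t\rangle\le2\Gamma/\sqrt T$ of [27]. For the unrounded gains $A_t$, it follows that

$$
\frac1T\sum_t\langle X-X_t,A_t\rangle\le0.004.\tag{B.1}
$$

Take $X=v^{\otimes j}$ with $v$ a unit vector. Since $u_{it}\in K_{\Theta_t}$, Jensen's inequality and (B.1) give

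$$
\frac1n\sum_i\langle v,u_i\rangle^j\le\frac1{nT}\sum_{i,t}\langle v,u_{it}\rangle^j\le(12\sqrt j)^j+0.004\le(13\sqrt j)^j .
$$

Diagonalizing $W$ and applying Jensen's inequality again proves (4.3).

Now fix an admissible pair with $\sigma\ge96\varsigma$, and a value $\Theta$ reachable by some gain sequence. The variables $\langle\Pi_\Theta(z_i^\circ),g_i\rangle_W$ are i.i.d. and bounded in absolute value by $12\|g_i\|_W$. So their sub-Gaussian norm is bounded by a numerical constant. By Proposition A.1, Hoeffding's inequality and (A.1), their average is at least $3/64-C\sqrt{D_{\rm op}/n}$. This holds for all such pairs and all such $\Theta$, with probability at least $1-\delta/4$.

Replacing $z_i^\circ$ by $z_i$ changes the average by at most

$$
\frac{24}n\sum_{i\in\mathcal O}\|g_i\|_W\le48\sqrt\varepsilon .
$$

For small $c$, the average is therefore at least $1/40$ in every round. Inequality (B.1) with $X=vv^\top$ now gives $v^\top Jv\ge1/40-0.004\ge1/50$. ∎

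### B.2 Proof of Theorem 4.2

We work on the events of Theorem 4.1 and Proposition A.2. Fix an admissible pair, and let $\psi$ be the map returned for it. Then $u_i=u_i^\circ$ for $i\notin\mathcal O$.

**Step 1: A decomposition.** Call $\eta$ a *level* if $\eta n$ is an integer, $\varepsilon\le\eta\le1/8$, and $\phi(\eta)\le1$. Since $4\le k\le\log(1/\varepsilon)$, we have $\phi(\varepsilon)\le\sqrt\varepsilon\log^2(1/\varepsilon)$. So $\varepsilon$ is a level.

Let $\eta$ be a level, and write $\tau=\tau(\eta)$. For $W\in\mathcal W$, the inequalities of Markov and Hölder, applied with (4.3) and $\|u_i\|_2\le13\sqrt m$, give

$$
\#\{i:\|u_i\|_W>13\tau\}\le\eta n,\qquad \sum_{i\in E}\|u_i\|_W^2\le169\,n\eta\tau^2\quad\text{whenever }|E|\le\eta n.\tag{B.2}
$$

Put $I=\{i:\|u_i^\circ\|_W\le13\tau\}\in\mathcal I$. Treating inliers and outliers separately, we get

$$
\sum_{i\in I}\|u_i^\circ\|_W^2\le26^2n+169\,n\eta\tau^2\le Cn.\tag{B.3}
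$$

For any function $f$, write $f_i=f(\tilde x_i,u_i)$ and $f_i^\circ=f(\tilde x_i,u_i^\circ)$. For any weights $w$,

$$
\sum_{i\notin\mathcal O}w_if_i=\sum_{i\in I}f_i^\circ-\sum_{i\in I\cap\mathcal O}f_i^\circ+\sum_{i\notin I\cup\mathcal O}f_i-\sum_{i\notin\mathcal O}(1-w_i)f_i.\tag{B.4}
$$

The second and third sums on the right have at most $\eta n$ terms. Suppose that $w\in[0,1]^n$ and $\sum_i(1-w_i)\le\eta n$. Then the fourth sum is a convex combination of sums over at most $\eta n$ inliers.

**Step 2: The operator norm.** Here all $w_i=1$, so $G-\Sigma\Delta J=\frac1n\sum_i\tilde x_iu_i^\top$. Take a $2s'$-sparse unit vector $a$ and a unit vector $v$. Apply (B.4) with $\eta=\varepsilon$, $W=vv^\top$ and $f(x,u)=\langle a,x\rangle\langle v,u\rangle$.

By Proposition A.2(a) and (B.3), the first sum is at most $C\sqrt{nD_{\rm op}}$ in absolute value. It remains to bound the second sum, the third sum and $\sum_{i\in\mathcal O}f_i$. By Cauchy–Schwarz, Proposition A.2(b), the definition of $I$ and (B.2), each is at most

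$$
C\{n\varepsilon\log(1/\varepsilon)+D_{\rm op}\}^{1/2}(n\varepsilon\tau^2)^{1/2}\le CnR_{\rm op}
$$

in absolute value. This proves the theorem for $\star={\rm op}$.

In Steps 3–5, $\star={\rm F}$ and $\eta$ is any level with $\phi(\eta)\ge\|\Delta\|_{\rm F}$. We write $\beta=\phi(\eta)+\zeta\le2$.

**Step 3: Small sets of inliers.** We claim that for $Q\in\mathcal Q$ and every set $E$ of at most $\eta n$ inliers,

$$
\frac1n\sum_{i\in E}\|\tilde x_i\otimes u_i\|_Q^2\le C\beta.\tag{B.5}
$$

By Proposition A.2(d), the indices with $\|u_i\|_{W_Q}\le13\tau$ contribute at most $C\beta$. If any other index exists, then $\tau=\sqrt k\,\eta^{-1/k}$. Split those indices into the classes

$$
13\cdot2^l\tau<\|u_i\|_{W_Q}\le13\cdot2^{l+1}\tau,\qquad l=0,1,\dots
$$

At most $1+\log_2m$ classes are nonempty. By (4.3), class $l$ has at most $\eta n2^{-lk}$ elements. Applying (d) to each class bounds their total contribution by

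$$
C\eta\tau^2\sum_{l\ge0}2^{-l(k-2)}\{\log(e/\eta)+lk\}+C(1+\log_2m)\frac{\zeta}{\sqrt m}\le C\beta .
$$

This proves (B.5). Part (d) also gives directly, with $W=W_Q$ in the definition of $I$,

$$
\frac1n\sum_{i\in I\cap\mathcal O}\|\tilde x_i\otimes u_i^\circ\|_Q^2\le C\beta.\tag{B.6}
$$

**Step 4: Second moments of the inliers.** For $Q\in\mathcal Q$, define

$$
b_i=\langle Q,(x_ix_i^\top-\hat\Sigma)\otimes u_iu_i^\top\rangle,\qquad \tilde b_i=\langle Q,(\tilde x_i\tilde x_i^\top-\tilde\Sigma)\otimes u_iu_i^\top\rangle .
$$

We claim that every $w\in[0,1]^n$ with $\sum_i(1-w_i)\le\eta n$ satisfies

$$
\Big|\frac1n\sum_{i\notin\mathcal O}w_ib_i\Big|\le C_1\beta,\tag{B.7}
$$

where $C_1$ depends only on $\kappa$.

First apply (B.4) to $\tilde b_i$, with $W=W_Q$. Proposition A.2(c) bounds the first sum. By (A.2),

$$
|\tilde b_i|\le\|\tilde x_i\otimes u_i\|_Q^2+2\|u_i\|_{W_Q}^2,
$$

and the same holds with $u_i^\circ$ in place of $u_i$. So (B.2), (B.5), (B.6) and the definition of $I$ bound the other three sums. This proves (B.7) with $\tilde b_i$ in place of $b_i$. In particular,

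$$
\frac1n\sum_{i\notin\mathcal O}w_i\|\tilde x_i\otimes u_i\|_Q^2\le C.\tag{B.8}
$$

Next, if $\|V\|_{\rm F}=1$, then $\Delta^\top\Sigma V$ has nuclear norm at most $\|\Delta\|_{\rm F}$. Take its singular value decomposition. Minkowski's inequality and the fourth-moment bounds in (4.3) and Proposition A.2(e) give

$$
\frac1n\sum_i(g_i^\top\Delta^\top\Sigma Vu_i)^2\le C\|\Delta\|_{\rm F}^2,
\qquad\text{and hence}\qquad
\frac1n\sum_i\|(\Sigma\Delta g_i)\otimes u_i\|_Q^2\le C\|\Delta\|_{\rm F}^2.\tag{B.9}
$$

By (B.8), (B.9) and Cauchy–Schwarz, replacing $\tilde x_i$ by $x_i$ changes the weighted average by at most $C\|\Delta\|_{\rm F}\le C\beta$. By (A.2), replacing $\tilde\Sigma$ by $\Sigma$ changes it by at most $C\|\Delta\|_{\rm op}^2\le C\beta$. Finally, by (e) and the $\ell_1$ bound on $Q$,

$$
|\langle Q,(\hat\Sigma-\Sigma)\otimes u_iu_i^\top\rangle|\le Cpm\sqrt{\lambda/n}\le C\zeta\quad\text{for every }i.\tag{B.10}
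$$

This proves (B.7). We fix $C_w=C_1$.

**Step 5: The weighted mean.** By (B.7), the indicator of the inliers is feasible in Algorithm 3 for $j=\eta n$. Since $\phi$ is increasing, the returned weights satisfy $\sum_i(1-w_i)\le\eta n$ and $\Phi(w)\le C_1\beta$.

Let $V\in\mathcal V$ and $Q=\mathrm{vec}(V)\mathrm{vec}(V)^\top$. Subtracting the inlier part and using (B.7) gives $\frac1n\sum_{i\in\mathcal O}w_ib_i\le2C_1\beta$. By (A.2), (B.2) and (B.10), it follows that

$$
\frac1n\sum_{i\in\mathcal O}w_i(x_i^\top Vu_i)^2\le C\beta.\tag{B.11}
$$

Now write

$$
\langle V,G-\Sigma\Delta J\rangle=\frac1n\sum_{i\in\mathcal O}w_ix_i^\top Vu_i+\frac1n\sum_{i\notin\mathcal O}w_i\tilde x_i^\top Vu_i-\frac1n\sum_i\big(1-w_i\mathbb I_{i\notin\mathcal O}\big)g_i^\top\Delta^\top\Sigma Vu_i .
$$

We bound the absolute values of the three terms.

- The first is at most $C\sqrt{\eta\beta}$, by (B.11) and Cauchy–Schwarz.
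- For the second, use (B.4) with $W=V^\top V$. Proposition A.2(a) and (B.3) bound its main part by $C\sqrt{D_{\rm op}/n}$. Cauchy–Schwarz, (B.5) and (B.6) bound the rest by $C\sqrt{\eta\beta}$.
- The third is at most $C\sqrt\eta\,\|\Delta\|_{\rm F}\le C\sqrt{\eta\beta}$, by (B.9).

Since $\sqrt{\eta\beta}\le\omega(\eta)+\eta+\zeta\le2\omega(\eta)+\zeta$, we obtain

$$
\|G-\Sigma\Delta J\|_{{\rm F},2s'}\le C_2\{\omega(\eta)+\zeta\}.\tag{B.12}
$$

The constant $C_2$ does not depend on $r_0$.

**Step 6: Choice of the level.** Let $\eta$ be the smallest multiple of $1/n$ with $\eta\ge\varepsilon$ and $\phi(\eta)\ge\|\Delta\|_{\rm F}$. Since $\phi(\eta)\ge\eta$, it exists and satisfies $\eta\le\max\{\varepsilon,r_0+1/n\}\le1/8$.

If $\eta=\varepsilon$, then (B.12) is the desired bound. Otherwise $\eta\ge2/n$, and

$$
\eta\le\phi(\eta)\le2\phi(\eta-1/n)\le2\|\Delta\|_{\rm F}\le2r_0 .
$$

So $\eta$ is a level, and

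$$
\omega(\eta)\le\frac{\phi(\eta)}{\sqrt{\log(1/\eta)}}\le\frac{2\|\Delta\|_{\rm F}}{\sqrt{\log(1/(2r_0))}} .
$$

Choose $r_0\le1/96$ so that $2C_2/\sqrt{\log(1/(2r_0))}\le\kappa/400$. Then (B.12) proves the theorem. ∎

### B.3 Proof of Theorems 3.1 and 3.2

We first show that every matrix $Z$ satisfies

$$
\|H_{s'}(B^*+Z)-B^*\|_\star\le(1+\kappa/2)\|Z\|_{\star,2s'}.\tag{B.13}
$$

This is trivial if $s'\ge d$. Otherwise, let $S$ be the set of retained rows and let $S^*$ be the row support of $B^*$. Then

$$
H_{s'}(B^*+Z)-B^*=Z_{S\cup S^*}-(B^*+Z)_{S^*\setminus S}.
$$

Each discarded row has squared norm at most

$$
\frac{\|Z_{S\setminus S^*}\|_{\rm F}^2}{s'-s}\le\frac{m\|Z\|_{\star,2s'}^2}{s'-s}.
$$

At most $s$ discarded rows lie in $S^*$, and $sm/(s'-s)\le\kappa^2/4$. This proves (B.13).

Now work on the event of Theorem 4.2. Consider an update from an admissible pair that passes the test in step 3(b), so that $\|J^{-1}\|_{\rm op}\le50$. We have

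$$
(B+\sigma GJ^{-1}-B^*)/\sigma=-(I-\Sigma)\Delta+(G-\Sigma\Delta J)J^{-1}.
$$

Rounding adds at most $\sqrt{s'm}/n\le CR_\star$ to the normalized error. By (B.13) and Theorem 4.2, the next value $\Delta^+$ therefore satisfies

$$
\|\Delta^+\|_\star\le(1+\kappa/2)(1-7\kappa/8)\|\Delta\|_\star+CR_\star\le(1-\kappa/4)\|\Delta\|_\star+CR_\star .
$$

Since $\omega(\varepsilon)\le\sqrt\varepsilon$, we can make $R_\star$ as small as needed by decreasing $c$. So the new pair is admissible.

After $\lceil4\kappa^{-1}\log n\rceil$ updates at one scale,

$$
\|\Delta\|_\star\le r_0/n+CR_\star\le C_3R_\star\le r_0/2 .
$$

Hence the pair remains admissible when $\sigma$ is halved. The initial pair is admissible because $\mathrm C_{\rm ini}\ge\|B^*\|_{\rm F}$. By induction, every pair visited is admissible, and every completed scale $\sigma$ gives $\|\hat B-B^*\|_\star\le C_3\sigma R_\star$.

By Theorem 4.1, the test cannot fail while $\sigma\ge96\varsigma$. The first scale satisfies this inequality. The last completed scale is therefore either below $192\varsigma$ or equal to $2^{-N}\mathrm C_{\rm ini}/r_0$. In both cases it is at most $C\varsigma$, which proves the error bounds.

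Finally, $(14m)^{2k+1}\le n$. So $T$ and the sizes of all the convex programs are bounded by a fixed polynomial in $n$ and $d$. ∎

### B.4 Proof of Theorem 3.3

Two independent uniform selections agree in at least $t$ cells with probability at most $\binom st s^{-2t}\le s^{-t}$. By a union bound, there are $K=\lfloor s^{t/2}\rfloor$ selections that pairwise agree in fewer than $t$ cells. For two of them,

$$
U^\top U'=\mathrm{diag}(c_1,\dots,c_m),\qquad c_j\ge0,\qquad \bar c:=\sum_jc_j<mt/s\le1/2 .
$$

Their parameters are at distance $\rho\sqrt{2m-2\bar c}>\varepsilon\sqrt m/2$.

Let $\mathrm h_l$ be the orthonormal Hermite polynomials. By Mehler's formula, the density of $P_U$ with respect to $P_0$ is

$$
L_U(x,y)=\mathbb E_\varrho\prod_{j=1}^m\sum_{l\ge0}\varrho^l\,\mathrm h_l(\langle U_j,x\rangle)\,\mathrm h_l(y_j).
$$

Different $j$ involve disjoint coordinates. Let $\varrho'$ be an independent copy of $\varrho$. Then

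$$
\mathbb E_0L_UL_{U'}=\mathbb E\prod_j(1-\varrho\varrho'c_j)^{-1}\le\sum_{l\ge0}(\mathbb E\varrho^l)^2\,\bar c^{\,l}\le1+\bar c^{\,2}\sum_{l\ge2}4^{-l}\le1+\frac14\Big(\frac{mt}s\Big)^2 .
$$

The term $l=1$ vanishes because $\mathbb E\varrho=0$. The same product formula gives $\mathbb E_0L_U^2\le(4/3)^m$.

Apply Proposition A.3 with $\gamma=(mt/s)^2/4$ and $\chi=(4/3)^m$. Since $K\ge s^{t/2}/2$ and $\gamma\ge1/(4s^2)$, the theorem follows. ∎

### B.5 Proof of Theorem 3.4

Under $P_v$ and given $x$, the law of $\langle v,y\rangle$ is a mixture of Gaussians with variance $1/2$ and uniformly bounded means. By Lemma 5.1, it has the same first $k$ moments as $N(0,1)$.

Hence the density of $P_v$ with respect to $P_0$ has the form $1+f_x(\langle v,y\rangle)$. The function $f_x$ has no Hermite component of degree at most $k$. Its squared Gaussian $L^2$ norm is at most some $\chi=\chi(k,\varepsilon)$. It follows that

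$$
\mathbb E_0L_vL_{v'}-1\le\chi\,|\langle v,v'\rangle|^{k+1}.
$$

Random choice gives $\exp(c'\sqrt m)$ unit vectors whose pairwise inner products are at most $m^{-1/4}$ in absolute value, for a numerical $c'>0$. For large $m$, their parameters are more than $b/\sqrt2$ apart.

Put $\gamma=\chi m^{-(k+1)/4}$. For large $m$, we have $m^{k/4}\le1/(4\gamma)$. Proposition A.3 with $r=b/(2\sqrt2)$ then gives at least $\exp(m^{1/3})$ queries. The definition of $b$ gives the stated error. ∎

## C Proofs of the Propositions

### C.1 Proof of Proposition A.1

Write $\Pi=\Pi_\Theta$ and $K=K_\Theta$. Optimality gives $\langle z-\Pi z,u-\Pi z\rangle_W\le0$ for all $u\in K$. Consequently,

$$
\langle\Pi z-\Pi z',z-z'\rangle_W\ge0,\qquad \|\Pi z-u\|_W\le\|z-u\|_W\quad\text{for }u\in K.\tag{C.1}
$$

Let $g\sim N(0,I_m)$. By Isserlis' formula and the symmetry of $M_j$,

$$
\mathbb E\langle M_j,g^{\otimes j}\rangle=(j-1)!!\le j^{j/2}.
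$$

Markov's inequality therefore gives $\mathbb P(g\notin K)\le3/144$. Also, $\mathbb E\|g\|_W^2=1$ and $\mathbb E\|g\|_W^4\le3$.

For fixed $r\in\mathbb R^m$, the symmetry of $g$ gives

$$
F(r):=\mathbb E\langle\Pi(r+g),g\rangle_W=\mathbb E\,\tfrac12\langle\Pi(r+g)-\Pi(r-g),g\rangle_W .
$$

By (C.1), the last integrand is nonnegative. When $g\in K$, it is at least $\|g\|_W^2-\|r\|_W\|g\|_W$. Thus $F(r)\ge0$ always, and

$$
F(r)\ge1-\|r\|_W-\sqrt{3\cdot3/144}\ge\tfrac14\qquad\text{if }\|r\|_W\le\tfrac12 .
$$

It remains to show that $r=\xi_1/\sigma+\Delta^\top x_1$ satisfies $\|r\|_W\le1/2$ with probability at least $3/16$.

Draw an independent $v\sim N(0,W)$, and let $Z$ be standard normal. For every fixed $\xi$ with $\|\xi\|_W>24\varsigma$,

$$
\mathbb P_v\big(|\langle v,\xi\rangle|\le\varsigma\|v\|_2\big)\le\mathbb P(\|v\|_2>3)+\mathbb P(|Z|\le1/8)\le\tfrac19+\tfrac18<\tfrac14 .
$$

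Averaging (4.1) over $v$ therefore gives $\mathbb P(\|\xi_1\|_W\le24\varsigma)\ge1/4$. On that event, $\|\xi_1/\sigma\|_W\le1/4$.

Moreover, $\mathbb E\|\Delta^\top x_1\|_W^2\le\|\Delta\|_{\rm op}^2\le1/64$. So $\mathbb P(\|\Delta^\top x_1\|_W\le1/4)\ge3/4$. Independence of $x_1$ and $\xi_1$ completes the proof. ∎

### C.2 Proof of Proposition A.2

Fix the pair and $\psi$, and condition on $(u_i^\circ)$. By (A.1), it suffices to prove (a)–(d) with conditional failure probability $e^{-C'D_{\rm op}}$ for a sufficiently large $C'$.

The family $\mathcal I$ is now fixed. Its members are cut out of the points $u_i^\circ u_i^{\circ\top}$ by halfspaces. Sauer's lemma gives $|\mathcal I|\le(n+1)^{m^2+1}$. Write $\tilde x_i=\tilde\Sigma^{1/2}\gamma_i$, where the $\gamma_i$ are standard Gaussian vectors.

**Part (a).** Fix $I$ and a row support. The vectors $(\tilde\Sigma^{1/2}Vu_i^\circ)_{i\in I}$ lie in a fixed subspace of dimension at most $p$. The projection of $(\gamma_i)_{i\in I}$ onto it has norm at most $\sqrt p+\sqrt{2x}$, with probability at least $1-e^{-x}$. Take $x=CD_{\rm op}$, apply Cauchy–Schwarz, and take a union bound over $I$ and the supports.

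**Part (b).** Fix $I$ and a support of size at most $2s'$. The corresponding submatrix of $(\tilde x_i)$ has operator norm at most $\sqrt2(\sqrt{|I|}+\sqrt{2s'}+\sqrt{2x})$, with probability at least $1-e^{-x}$. Take $x=h(I)+CD_{\rm op}$ and use a union bound.

**Part (c).** For a fixed $I\subset[n]$, put

$$
Y_I=\sum_{i\in I}(\tilde x_i\tilde x_i^\top-\tilde\Sigma)\otimes u_i^\circ u_i^{\circ\top}.
$$

Let $Y_I'$ retain its $p^2$ entries of largest absolute value. The other entries are at most $\|Y_I'\|_{\rm F}/p$ in absolute value. Every $Q\in\mathcal Q$ has Frobenius norm at most one and $\ell_1$ norm at most $p$. Hence

$$
\max_{Q\in\mathcal Q}|\langle Q,Y_I\rangle|\le2\|Y_I'\|_{\rm F}.
$$

For a fixed matrix $P$ with $\|P\|_{\rm F}=1$, the variable $\langle P,Y_I\rangle$ is a sum of independent centered quadratic forms in the $\gamma_i$. Each form has a matrix of Frobenius norm at most $2\|u_i^\circ\|_2^2\le Cm$.

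Apply the Hanson–Wright inequality on a $1/2$-net of the unit sphere of each support of size $p^2$. These nets have at most $e^{Cp^2\lambda}$ points in total. With probability at least $1-2e^{-x}$,

$$
\max_{Q\in\mathcal Q}|\langle Q,Y_I\rangle|\le Cm\big\{\sqrt{n(p^2\lambda+x)}+p^2\lambda+x\big\}.\tag{C.2}
$$

We have $m^3(p^2\lambda+D_{\rm op})\le CD_{\rm F}\le Cn$. Taking $x=CD_{\rm op}$ and a union bound over $\mathcal I$ proves (c). Integrating (C.2) also gives, for every fixed $I\subset[n]$,

$$
\mathbb E\max_{Q\in\mathcal Q}|\langle Q,Y_I\rangle|\le Cn\zeta/\sqrt m.\tag{C.3}
$$

**Part (d).** It suffices to treat powers of two $t\in[1,26\sqrt m]$. For fixed $I$ and $t$, define

$$
Z=\sup\Big\{\Big(\sum_{i\in I}\|\tilde x_i\otimes u_i^\circ\|_Q^2\Big)^{1/2}:\ Q\in\mathcal Q,\ \max_{i\in I}\|u_i^\circ\|_{W_Q}\le t\Big\},
$$

with $Z=0$ if there is no such $Q$. By (A.2), $Z$ is a $\sqrt2\,t$-Lipschitz function of $(\gamma_i)$. By (A.2) and (C.3),

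$$
\mathbb EZ^2\le2t^2|I|+Cn\zeta/\sqrt m .
$$

Gaussian concentration gives $Z^2\le2\mathbb EZ^2+8t^2x$ with probability at least $1-e^{-x}$. Take $x=h(I)+CD_{\rm op}$ and a union bound over $I$ and $t$. Since $t^2D_{\rm op}\le CmD_{\rm op}\le Cn\zeta/\sqrt m$, part (d) follows.

**Part (e).** The first claim follows from Bernstein's inequality and a union bound. For the second, Chevet's inequality and Gaussian concentration give, with probability at least $1-\delta/10$,

$$
\sup_{\|v\|_2=1}\Big(\sum_i\langle v,g_i\rangle^4\Big)^{1/4}\le C\big(n^{1/4}+\sqrt m+\sqrt\lambda\big).
$$

The right side is at most $Cn^{1/4}$, because $n\ge D_{\rm F}\ge m^2\lambda^2$. ∎

### C.3 Proof of Proposition A.3

Fix a query $f$, and write $p_a=\mathbb E_af$. Then $\mathrm{Var}_0f\le p_0(1-p_0)$. Let $S$ be the set of $a$ with

$$
p_a-p_0>\sqrt{2\gamma p_0(1-p_0)}.
$$

Apply Cauchy–Schwarz to $f-p_0$ and $\sum_{a\in S}(L_a-1)$. This gives $2\gamma|S|^2\le\chi|S|+\gamma|S|^2$, so $|S|\le\chi/\gamma$. The same argument applies to negative deviations.

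Thus all but $2\chi/\gamma$ indices satisfy

$$
(p_a-p_0)^2\le2\gamma p_0(1-p_0)\le2\gamma\{p_a(1-p_a)+|p_a-p_0|\}.
$$

For these indices, $|p_a-p_0|\le\max\{4\gamma,\sqrt{4\gamma p_a(1-p_a)}\}$. So $p_0$ is a valid answer under $P_a$.

Let the oracle answer $p_0$ whenever this is valid, and fix the algorithm's random seed. After $q$ queries, all but $2q\chi/\gamma$ instances produce the same transcript. The resulting output is accurate for at most one of them. Averaging over the seed gives $2K/3\le2q\chi/\gamma+1$, and the claim follows. ∎

## D Auxiliary Lemma

**Proof of Lemma 5.1.** Let $\gamma_j$ be the $j$-th moment of $N(0,1)$. The Gauss–Hermite rule with nodes $t_0,\dots,t_k$ has strictly positive weights and reproduces $\gamma_0,\dots,\gamma_k$. The Vandermonde matrix of these nodes is invertible. So there is $r_k\in(0,1)$ such that every sequence $(1,m_1,\dots,m_k)$ with $\max_j|m_j-\gamma_j|\le r_k$ is the moment sequence of a law on the nodes. The weights of that law depend linearly on the sequence.

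Put $\eta=\varepsilon/2$ and $R=(a/\varepsilon)^{1/k}$, where $a$ is a small constant depending on $k$. For $\varepsilon\le a$, we have $R\ge1$. The numbers

$$
m_j=\gamma_j\,\frac{1-\eta R^j}{1-\eta},\qquad 0\le j\le k,
$$

satisfy $m_0=1$ and $|m_j-\gamma_j|\le a\gamma_j\le r_k$. Let $S$ be the corresponding law on the nodes. Its second moment is at most $2$.

For $|\mu|\le1$, the $j$-th moment $m_j(\mu)$ of $S(\cdot-\mu)$ differs from $m_j$ by at most $C_k|\mu|$. The $j$-th moment required of $O_\mu$ is

$$
\frac{\gamma_j-(1-\eta)m_j(\mu)}\eta=R^j\left\{\gamma_j+\frac{(1-\eta)(m_j-m_j(\mu))}{\eta R^j}\right\}.
$$

For $j=0$, this equals one. For $j\ge1$, the correction to $\gamma_j$ inside the braces is at most $C_k|\mu|/(\eta R)$ in absolute value. This is at most $r_k$ when $|\mu|\le a_k\varepsilon^{1-1/k}$ and $a_k\le a$ is small enough.

So $O_\mu$ can be chosen on the nodes $Rt_0,\dots,Rt_k$, continuously in $\mu$. Take $A$ to be the union of the two sets of nodes. ∎
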